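# Linear Optimality, Existence, and the Value of Communication Are Undecidable in Finite-Horizon LQG Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial nestedness guarantees that a linear-quadratic-Gaussian (LQG) team has a linear optimal strategy. We show that this sufficient condition cannot be extended to a computable necessary and sufficient one. We construct three-step teams in which either the zero strategy is optimal with cost 1, or the infimum of the cost is 0 and is not attained, and no algorithm can tell which. Thus linear optimality and the existence of an optimum are undecidable, and the optimal cost cannot be approximated within any factor. We then study joint communication-control optimization with open-loop broadcasts and a partially nested baseline. With 29 agents and five steps, it is undecidable whether one designated message is worth its price, and no algorithm finds a schedule within 1% of optimal. Both constructions use singular covariances, semidefinite cost matrices, and dimensions that grow with the instance. In the first, the number of agents also grows.

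## I. Introduction

Linear strategies are optimal in partially nested (PN) LQG teams [3] and can be suboptimal otherwise [2]. You and Zhang [1] recently formulated joint communication-control strategy optimization (JCCO), in which the information structure is itself a decision. They solve the open-loop problem under three structural conditions, and show by examples that dropping a condition can lead to *nonlinearity* or *non-existence* of optimal strategies. They leave the relaxation of these conditions open. The strongest possible answer would be an exact test for the two failures, together with an approximation method for the remaining problems.

Earlier work gives some reason to hope for this. The region of linear optimality in Witsenhausen's example is known exactly [4]. Its vector versions admit constant-factor approximations [5], and quantized strategies are asymptotically optimal in large classes of teams [6]. The hardness results in [7, 8, 9] concern finite models, which exhaustive search can solve. We prove that in the model of [1] neither the test nor the approximation method exists.

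**Contributions.** (i) Without partial nestedness, it is undecidable whether doing nothing is exactly optimal or the entire cost can be removed (§III). (ii) With a PN baseline, dropping only the non-degeneracy condition of [1] makes open-loop JCCO undecidable, for a fixed number of agents (§IV). (iii) As a tool, we show that implication between independence and functional-dependence statements stays undecidable under a computable error tolerance that does not depend on the alphabet sizes (Lemma III.3).

Exact conditional-independence implication was proved undecidable by Li [10] and by Kühne and Yashfe [11]. Our system of statements, and the permutations attached to it, follow the Dowling-geometry construction in [11]. Our error correction adapts self-correction [12] and the recovery of a group from a nearly associative table (see [13]). Signaling through low-order digits is classical [14]. The shrinking signals behind our non-existence result echo an example in [1].

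## II. Preliminaries

**Notation.** We write $\gamma$ for a standard Gaussian law, $\mathbf e_j$ for a basis vector, and $\mathsf W$ for the 1-Wasserstein distance. The Hellinger distance is given by $\mathsf H^2=\int(\sqrt p-\sqrt q)^2$. We use Pinsker's inequality, the bounds $\mathsf H^2/2\le \mathrm{TV}\le\mathsf H$, and
$$P(E)\le 2Q(E)+2\mathsf H^2(P,Q),\qquad \mathsf H^2(\mathcal N(t,I),\gamma)\le\min\{2,|t|^2/4\}.\tag{1}$$
Any estimate of a standard normal $r$ from an observation $O$ satisfies
$$\mathbb E(r-\hat r)^2\ge e^{-2I(r;O)}\ge 1-2I(r;O).\tag{2}$$

### A. Problem formulation

In the model of [1], $n$ agents control a linear Gaussian system for $H$ steps, with linear observations and a positive-semidefinite quadratic cost. An open-loop *schedule* specifies which private observations are broadcast to all agents, and each broadcast has a price. Control strategies are Borel functions of the available information, with square-integrable actions. Without optional broadcasts, the model is a decentralized LQG problem.

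Our instances have a simple form. The state stores finitely many independent standard normal *primitives*, together with all past actions. Each agent acts at one step and remembers its observations. Observations are exact linear functions of the state, and the whole cost is charged at the terminal state. There is no baseline sharing.

### B. Information structures

Besides rules for the evolution of information, which all our instances obey, [1] assumes the following.

- **(PN)** Without optional broadcasts, an agent whose information is influenced by an action knows the information on which that action was based.
- **(U)** An action with zero input matrix appears in no later information set.
- **(N)** An action with nonzero input matrix, taken before step $H$, influences another agent's next observation.

Our information sets contain only observations, so (U) always holds.

### C. An undecidable problem

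A *presentation* is a finite set $S$ with distinguished symbols $e,w$ and a set $\mathcal R$ of relations $st=u$. For each $s$, we require $\mathcal R$ to contain $se=s$, $es=s$, and $ss'=e$ for some $s'$. The presentation is *positive* if some map $\rho$ from $S$ to a finite group respects $\mathcal R$ and has $\rho(w)\ne1$. Otherwise it is *negative*. By the regular representation, the group can be taken to consist of matrices over $\mathbb F_2$.

**Proposition II.1** (Slobodskoi [15]; see [16, Theorem 2.1]). *There is a finitely presented group in which no algorithm decides whether a word is trivial in every finite quotient.*

Adding symbols for inverses, and for prefixes of the relators and of the word, shows that positivity is undecidable.

### D. Low-order digits

Fix $d$ and a large even integer $Q$. Define $\mathsf D:\mathbb R\to\mathbb F_2^d$ and $\mathsf S:\mathbb F_2^d\to[0,2/Q]$ by
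$$(\mathsf Dx)_j=\lfloor Q^jx\rfloor \bmod 2,\qquad \mathsf S(v)=\textstyle\sum_j v_jQ^{-j}.$$
If each $Q^jx$, $j\le d$, has fractional part below $1-2/Q$, then
$$\mathsf D(x+\mathsf S(v))=\mathsf Dx+v\quad\text{for every }v.\tag{3}$$
For $x\sim\gamma$, the exceptional probability tends to zero as $Q\to\infty$. Both maps are applied to vectors coordinatewise.

## III. Undecidability without Partial Nestedness

Proofs omitted from this section are in Appendix A.

**Theorem III.1.** *From any presentation one can compute a decentralized LQG problem with integer data and $H=3$, satisfying (U) and (N), with the following properties.*

1. *The zero strategy has cost 1 and is optimal among affine strategies.*
2. *If the presentation is negative, the zero strategy is team-optimal.*
3. *If it is positive, the infimum of the cost is 0 and is not attained.*

*The number of agents depends on the presentation. Covariances and cost matrices may be singular.*

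**Corollary III.2.** *For three-step decentralized LQG problems with such data, no algorithm decides whether a linear team-optimal strategy exists, or whether any team-optimal strategy exists. No algorithm approximates the optimal cost within a finite factor, or within an additive error below $1/2$.*

*Proof.* Each such algorithm would decide positivity. ∎

### A. A system of statements

Call three discrete variables a *triangle* if they are pairwise independent and each is a function of the other two. Introduce variables $X_1,X_2,X_3$, $G_1,G_2,G_3$, and $s_{ij}$ for $s\in S$ and $ij\in\{12,23,13\}$. Impose the following statements.

- Every $(X_i,X_j,s_{ij})$ is a triangle, and so is $(G_1,G_2,G_3)$.
- For each relation $st=u$, the triple $(s_{12},t_{23},u_{13})$ is a triangle, and $s_{12},t_{23},X_3$ are mutually independent.
- $G_1$ is a function of $e_{12}$ and is independent of $w_{12}$.

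A dependence holds *with error* $\varepsilon$ if some function is correct with probability at least $1-\varepsilon$. An independence holds with error $\varepsilon$ if the joint law is within total variation $\varepsilon$ of the product of its marginals.

**Lemma III.3.** *(a) If the presentation is positive, then for every $\ell$ the system has an exact solution of the following kind. The vector $X=(X_1,X_2,X_3)$ is uniform on $(\mathbb F_2^d)^3$, every variable is a linear function of $X$ of rank at most $d$, and $G_1$ has rank $\ell$.*

*(b) There is an absolute constant $C$ such that, if the presentation is negative and countably valued variables satisfy all statements with error $\varepsilon_0=(C|\mathcal R|)^{-C}$, then each $G_i$ has an atom of mass at least $0.9$.*

### B. The team

Add the trivial dependence "$v$ is a function of $v$" for every variable $v$. Index the independence statements by $k\ge1$. The primitives are $r\in\mathbb R$, $x,\xi_k\in\mathbb R^3$, and one scalar $N_v$ per variable.

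| Step | Agent | Observation | Action |
|---|---|---|---|
| 1 | sender | $r$ and all $\xi_k$ | $\sigma_0$ and all $\sigma_k$, in $\mathbb R^3$ |
| 2 | writer | $x+\sigma_0$ | a scalar $U_v$ for each $v$ |
| 2 | relay $k$ | $x+\sigma_k$ | $\sigma'_k\in\mathbb R^3$ |
| 3 | checker of "$v$ is a function of $P$" | $(U_{v'}+N_{v'})_{v'\in P}$ | estimate of $U_v$ |
| 3 | reader of the $i$th variable $v$ of statement $k$ | $\xi_{k,i}+\sigma'_{k,i}$ | estimate of $U_v$ |
| 3 | receiver | $x$ and $U_{G_1}+N_{G_1}$ | $\hat r$ |

Let $\Delta$ be the sum of the squared norms of all $\sigma$ and $\sigma'$ and the squared errors of all checkers and readers. The cost is
$$J=\mathbb E\big[(r-\hat r)^2+L\Delta\big],$$
where $L$ is a computable integer chosen in Appendix A.

The checkers enforce the dependences. A cheap relay can rearrange digits but can barely change the joint law of its readers' inputs, which enforces the independences. The receiver can learn $r$ only if $G_1$ is nonconstant.

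## IV. Undecidability of JCCO with a Partially Nested Baseline

The construction in §III delivers different actions privately to different agents. We now obtain undecidability when actions reach other agents only through public broadcasts. Proofs omitted from this section are in Appendix B.

**Theorem IV.1.** *From any presentation one can compute an open-loop JCCO problem with rational, possibly singular data, $n=29$ and $H=5$, satisfying (PN) and (U). One two-dimensional message has price $1/10$, and all others are free. The following hold.*

1. *An explicit linear strategy has control cost 5 and uses only free messages. No affine strategy has smaller control cost under any schedule.*
2. *If the priced message is withheld, or the presentation is negative, every strategy has control cost at least 5.*
3. *If the presentation is positive and all messages are sent, some strategy has control cost below 4.8.*

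**Corollary IV.2.** *For these problems, it is undecidable whether some team optimum has a linear control strategy. No algorithm finds a schedule whose optimal total cost is within a factor 1.01 of the best.*

*Proof.* In the negative case a linear strategy attains the optimum 5, and sending the priced message costs at least 5.1 in total. In the positive case the optimum is below 4.9, while linear control, or withholding the message, costs at least 5. ∎

### A. Eight tests

Identify $S$ with $\{1,\dots,K\}$. In noncommuting letters $a,b$ over $\mathbb F_2$, set $P_s=(a+1)b^s$ and
$$\mathcal P=\{(P_sP_t+P_u)(a+1):st=u\text{ in }\mathcal R\}\cup\{(P_e+1)(a+1)\},\qquad q=(P_w+1)(a+1).$$
Let $\ell$ be the largest degree that occurs, and let $N$ be the number of words of length at most $\ell$. For bits $f=(f_v)_{|v|\le\ell}$ and a polynomial $p=\sum p_vv$, put $p(f)=\sum p_vf_v$.

Let $\mathcal C$ consist of the tuples $(f,o,f',f'')$, where $o,f',f''$ are bits and $p(f)=0$ for all $p\in\mathcal P$. A *table* is a Borel map $c:\mathbb R^2\times\mathbb R^2\to\mathcal C$ in which $(f,o)$ depends only on $(x_1,y_1)$, $f'$ only on $(x_2,y_1)$, and $f''$ only on $(x_1,y_2)$.

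A *test* is a pair $(\alpha_k^0,\alpha_k^1)$ of functions on $\mathcal C$. Tests 1–4 are row tests and tests 5–8 are column tests. Below, $v$ ranges over words shorter than $\ell$.

| $k$ | $\alpha_k^0$ | $\alpha_k^1$ | $k$ | $\alpha_k^0$ | $\alpha_k^1$ |
|---|---|---|---|---|---|
| 1 | $(f',f_\emptyset)$ | $(f_\emptyset+f',f')$ | 5 | $(f'',f_\emptyset)$ | $(f_\emptyset+f'',f'')$ |
| 2 | $(f_v)$ | $(f_{va})$ | 6 | $(f_v)$ | $(f_{av})$ |
| 3 | $(f_v)$ | $(f_{vb})$ | 7 | $(f_v)$ | $(f_{bv})$ |
| 4 | $o$ | $o+1$ | 8 | $q(f)$ | $q(f)+o$ |

A table passes a row test with error $\varepsilon$ if some coupling $(x,\tilde x)$ of $\gamma$ with itself, independent of $y\sim\gamma$, satisfies
$$\mathbb P\big(\alpha_k^0(c(x,y))\ne\alpha_k^1(c(\tilde x,y))\big)\le\varepsilon.$$
Column tests couple $y$ instead.

**Lemma IV.3.** *(a) If the presentation is positive, there is a table with $\mathbb F_2^d$ in place of $\mathbb R$, and there are invertible affine maps $\pi_k$, such that $\alpha_k^0(c(\pi_kx,y))=\alpha_k^1(c(x,y))$ for row tests and $\alpha_k^0(c(x,\pi_ky))=\alpha_k^1(c(x,y))$ for column tests.*

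*(b) If it is negative, no table passes all eight tests with error $\varepsilon_1=10^{-12}N^{-4}$.*

### B. The team

Index the coordinates of $\mathbb R^m$ by pairs $(c,z)\in\mathcal C\times\{0,1\}$. Define eleven *labels* of such a pair: $\alpha_k^z(c)$ for $k\le8$, followed by $(f,o)$, $f'$ and $f''$. For $i\le 11$, let the matrix $B_i$ send $\mathbf e_{(c,z)}$ to the basis vector indexed by its $i$th label. Let $B_{12}\mathbf e_{(c,z)}=2z-1$.

The primitives are $r,T_0,W''\in\mathbb R$, then $x,y,\xi_k,W_k,W'_k\in\mathbb R^2$ for $k\le8$, and $T_1,T_2\in\mathbb R^m$. Put $\zeta=(r,x,y)$ and $\Lambda=\mathrm{diag}(1,\dots,m)$. Let $(\omega_k,\bar\omega_k)$ be $(x,y)$ for row tests and $(y,x)$ for column tests.

| Step | Agents | Private observation | Action |
|---|---|---|---|
| 1 | sender | $r$ and all $\xi_k$ | $\sigma_1,\dots,\sigma_8$ |
| 1 | writers $i=0,1,2$ | $\zeta,\ T_i$ | $U_i\in\mathbb R^m$ |
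| 1 | tester 1 | $\zeta,\ \mathbf 1T_0+T_1+T_2$ | $V_1$ |
| 1 | tester 2 | $\zeta,\ T_1+\Lambda T_2$ | $V_2$ |
| 1 | readers 9–12 | $T_0$ and, respectively, $(x_1,y_1)$, $(x_2,y_1)$, $(x_1,y_2)$, $r$ | $R_9,\dots,R_{12}$ |
| 2 | relays $k\le8$ | $r,\ \omega_k-W_k$ | $\sigma_k'$ |
| 3 | readers $k\le8$ | $T_0,\ \bar\omega_k,\ \xi_k-W_k'$ | $R_k$ |
| 4 | receiver | $T_0$ | $\hat r$ |
| 4 | decoder | $r$ | $\hat T$ |
| 5 | tester 3 | $\zeta$ | $V_3$ |

At steps 2, 3, 4 and 5, respectively, the measurements
$$Y_k=\sigma_k+W_k,\qquad Y_k'=\sigma_k'+W_k',\qquad Y''=R_{12}+W'',\qquad Y'''=U_1+T_2$$
reach the agent that took the measured action, and that agent may broadcast them. The priced message is $Y_4'$. Without broadcasts, an action influences only its own agent's information, so (PN) holds.

Define
$$G=|V_1-U_0-U_1-U_2|^2+|V_2-U_1-\Lambda U_2|^2+|V_3+U_2-T_2|^2+(\mathbf 1^\top U_0-T_0)^2,$$
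$$\Delta=G+|\sigma|^2+|\sigma'|^2+\textstyle\sum_{i=1}^{12}|R_i-B_iU_0|^2 .$$
With $\eta=(\varepsilon_1/10)^2$ and $L=10^8m^4/\eta$, the control cost is
$$\mathbb E\Big[(r-\hat r)^2+\tfrac43\big(R_{12}^2+4(T_0-\hat T)^2\big)+L\Delta\Big].\tag{4}$$

The term $G$ forces the writers to select a pair $(c,z)$. Varying $z$ with $r$ informs the receiver at no extra power. Readers 1–8 cannot learn $z$, so this is affordable only if $c$ passes the tests.

## V. Concluding Remarks

Sufficient conditions for linearity and existence can be weakened further, but no decidable condition is exact over the model of [1]. Our proofs need several agents to observe the same primitive without independent noise. They do not cover teams in which every sensor has its own nondegenerate noise. We also leave open whether the zero-versus-one gap can be obtained with a fixed number of agents, or with a PN baseline.

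## Appendix A. Deferred Details of §III

### Proof of Lemma III.3

For (a), take the direct sum of $\ell$ copies of a matrix representation with $\rho(w)\ne I$. Choose a linear map $\lambda:\mathbb F_2^d\to\mathbb F_2^\ell$ such that $\lambda(I+\rho(w))$ is onto. Set
$$s_{ij}=X_i+\rho(s)X_j,\qquad G_1=\lambda e_{12},\qquad G_2=\lambda X_3,\qquad G_3=G_1+G_2 .$$
The statements follow from $u_{13}=s_{12}+\rho(s)t_{23}$ and $G_1=\lambda w_{12}+\lambda(I+\rho(w))X_2$.

For (b), let all errors be at most $\varepsilon$. Here $o(1)$ means a quantity bounded by $C\varepsilon^c$ with absolute $C,c>0$, and "whp" means with probability $1-o(1)$. We use Markov's inequality to pass from small averages to statements that hold whp.

**Part 1: permutations.** Write $p(\cdot)$ for the probability of a realized value. In a triangle $(A,B,Z)$, whp both $p(A)p(Z)$ and $p(B)p(Z)$ equal $(1\pm o(1))p(A,B,Z)$. Hence $p(X_1),p(X_2),p(X_3)$ agree whp up to factors $1\pm o(1)$. Since $X_1$ and $X_2$ are nearly independent, they agree in the same sense with a constant. After relabeling and a change on an event of probability $o(1)$, all $X_i$ take values in one set $\{1,\dots,m\}$ and are $o(1)$-close to uniform. Give the permutations of this set the normalized Hamming metric $d$, which is bi-invariant.

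For $Z=s_{ij}$, there are functions such that whp
$$X_i=F(Z,X_j),\qquad X_j=F'(Z,X_i),\qquad Z=F''(X_i,X_j).$$
Since $Z$ and $X_j$ are nearly independent, whp the value $z$ of $Z$ satisfies $F'(z,F(z,x))=x$ and $F''(F(z,x),x)=z$ for all but an $o(1)$ fraction of $x$. On those $x$, the map $F(z,\cdot)$ is injective, so it extends to a permutation. By the second identity, distinct such $z$ give permutations at distance at least $1/2$. Replace every other value of $Z$ by a fixed one of these.

We may thus identify $s_{12},s_{23},s_{13}$ with random permutations $a_s,b_s,c_s$, whose laws $\mathsf A_s,\mathsf B_s,\mathsf C_s$ have $1/2$-separated supports. Whp,
$$X_1=a_sX_2,\qquad X_2=b_sX_3,\qquad X_1=c_sX_3.$$
For a relation $st=u$, the pair $(a_s,b_t)$ determines $c_u$ whp and is nearly independent of $X_3$. Therefore
$$d(a_sb_t,c_u)=o(1)\quad\text{whp}.\tag{5}$$

**Part 2: an almost invariant law.** Write $\approx$ for distance $o(1)$, in $d$ or in $\mathsf W$. Condition (5) on either factor and use pairwise independence. This gives, whp,
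$$a_s\mathsf B_t\approx\mathsf C_u,\qquad \mathsf A_sb_t\approx\mathsf C_u.\tag{6}$$
Relabel $X_1$ and $X_3$ so that some values of $a_e$ and $b_e$ satisfying (6) for $ee=e$ become the identity. Then $\kappa:=\mathsf A_e\approx\mathsf B_e\approx\mathsf C_e$. Define
$$\tau(h)=\mathsf W(\kappa h,\kappa),\qquad \nu(g)=\mathsf W(g\kappa,\kappa g).$$
Both functions are subadditive and invariant under inversion. Moreover $\tau$ is 1-Lipschitz, and $\tau(ghg^{-1})\le\tau(h)+2\nu(g)$. By (6), $\tau(k)=o(1)$ whp for $k\sim\kappa$.

The relations $se=s$ and $es=s$ give a fixed $b$ with $a_s\kappa\approx\kappa b$ whp. For such an $a_s$, an optimal coupling supplies $k,k'$ with $\tau(k),\tau(k')=o(1)$ and $a_sk\approx k'b$. Then
$$\kappa a_s\approx\kappa k'bk^{-1}\approx\kappa bk^{-1}\approx a_s\kappa k^{-1}\approx a_s\kappa .$$
So $\nu(a_s)=o(1)$ whp.

Put $g_s=a_e^{-1}a_s$. By (5), whp $a_eb_t\approx c_t\approx a_tb_e$ and $a_sb_t\approx c_u\approx a_ub_e$. Hence each relation gives $g_sg_t\approx g_u$ whp.

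**Part 3: an exact finite action.** Fix $\theta=10^{-3}$. We need two facts.

First, if $d(h,1)\le1/4$ and $\tau(h)<1/4$, then $d(h,1)\le\tau(h)$. Indeed, some $k,k'$ in the support of $\kappa$ have $d(kh,k')\le\tau(h)$. Then $d(k,k')<1/2$, so $k=k'$.

Second, if $\tau(h)\le2\theta$, an optimal coupling supplies $k,k'$ with $d(kh,k')\le4\theta$ and $\tau(k),\tau(k')\le\theta/2$. Thus $h$ is within $4\theta$ of $k^{-1}k'$, and $\tau(k^{-1}k')\le\theta$.

Let $\mathcal H$ be a maximal subset of $\{\tau\le\theta\}$ with pairwise distances above $1/4$. By these facts, every $h$ with $\tau(h)\le\theta$ is within $2\theta$ of $\mathcal H$, and every $h$ with $\tau(h)\le2\theta$ is within $6\theta$.

For $\nu(g)\le\theta/2$ and $h\in\mathcal H$, let $T_gh$ be the unique element of $\mathcal H$ within $6\theta$ of $ghg^{-1}$. Separation makes $T_g$ a permutation of $\mathcal H$. For three such elements with $d(gg',g'')\le\theta$, the points $T_gT_{g'}h$ and $T_{g''}h$ are within $20\theta$, so they coincide.

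Outside an event of probability $|\mathcal R|\,o(1)$, the map $s\mapsto T_{g_s}$ therefore respects $\mathcal R$ exactly. Negativity gives $T_{g_w}=1$, and so $T_{a_w}=T_{a_e}$.

**Part 4: conclusion.** Draw $k\sim\kappa$ independently, and let $h$ be its nearest point in $\mathcal H$. For $s\in\{e,w\}$, whp $d(a_sk,(T_{a_s}h)a_s)\le8\theta$. Both permutations are functions of $(a_s,k)$, which is nearly independent of $X_2$. Hence
$$a_skX_2=(T_{a_s}h)X_1$$
except with probability $8\theta+o(1)$. By Part 3, the right sides agree for $s=e$ and $s=w$.

The pair $(X_2,kX_2)$ has nearly the law of $(X_2,X_1)$. So $kX_2$ is nearly uniform and nearly independent of all the original variables. It follows that
$$\mathbb E\,d(a_w,a_e)\le16\theta+|\mathcal R|\,o(1).$$
When this distance is below $1/4$, $a_e$ is the point of its support nearest to $a_w$. Thus $e_{12}$, and with it $G_1$, is a function of $w_{12}$ with error $0.064+|\mathcal R|\,o(1)$.

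A variable that is a function of $Z$ with error $\delta$, and independent of $Z$ with error $\varepsilon$, has an atom of mass at least $1-\delta-\varepsilon$. Apply this to $G_1$. Replacing $G_1$ by its most likely value makes each of $G_2,G_3$ nearly a function of the other, so the same argument applies to them. Each $G_i$ thus has an atom of mass at least $0.936-|\mathcal R|\,o(1)$, which proves (b). ∎

### Proof of Theorem III.1

Condition (N) is clear from the table. Write $\Pi=\mathbb E\Delta$, $U=U_{G_1}$ and $Y=U+N_{G_1}$. Call $1-\mathbb E(r-\hat r)^2$ the *gain*. Constants in $O(\cdot)$ are absolute.

**Part 1: affine strategies.** For an affine strategy, $U$ is Gaussian with some variance $P$. Its trivial checker gives $\Pi\ge P/(1+P)$. Since $I(r;x,Y)\le\frac12\log(1+P)$, (2) bounds the gain by $P/(1+P)$. Hence $J\ge1$ whenever $L\ge1$.

**Part 2: positive presentations.** Take the solution in Lemma III.3(a). Independent linear functions of $X$ have linearly independent row spaces. So for each $k$ there is an invertible matrix $M_k$ such that the $i$th block of $M_kX$ determines the $i$th variable of statement $k$.

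The sender quantizes $r$ to $\ell$ bits and chooses $\vartheta\in\mathbb F_2^{3d}$ with $G_1(\vartheta)$ equal to those bits. Set
$$\sigma_0=\mathsf S(\vartheta),\qquad \sigma_k=\mathsf S(\vartheta+M_k^{-1}\mathsf D\xi_k),\qquad \sigma'_k=\mathsf S\big(M_k\mathsf D(x+\sigma_k)\big).$$
The writer computes $X=\mathsf D(x+\sigma_0)$. It outputs $B$ times an integer label in $[0,2^d)$ for each value $v(X)$.

When (3) holds for $x$ and all $\xi_k$, we have $X=\mathsf Dx+\vartheta$ and $\mathsf D(\xi_k+\sigma_k')=M_kX$. Every reader can then be exact. Checkers round their inputs to the nearest scaled label and apply the stated dependence. The receiver rounds $Y$ to obtain $G_1(X)$, subtracts $G_1(\mathsf Dx)$, and outputs the quantized $r$.

The expected squared errors of checkers and readers caused by rounding are $O(4^dB^2e^{-B^2/8})$ each, and the receiver's output is bounded for fixed $\ell$. Letting $Q\to\infty$, then $B\to\infty$, then $\ell\to\infty$ drives $J$ to zero.

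Zero cost would require $\sigma_0=0$. Then $(x,Y)$ would be independent of $r$, giving $J\ge1$. So the infimum is not attained.

**Part 3: discretizing an arbitrary strategy.** Unit Gaussians whose means are at distance at most $2.2$ can be coupled to agree with probability at least $1/4$. For such means $u,u'$, any function $F$ and any targets $t,t'$,
$$\mathbb E(F(u+N)-t)^2+\mathbb E(F(u'+N)-t')^2\ge(t-t')^2/8.\tag{7}$$

Fix $v$. For each integer $j$, choose whichever of $[j,j+\frac14]$ and $[j+\frac12,j+\frac34]$ has less mass under the law of $U_v$. Pair that mass with an equal mass in the other interval, and apply (7) to the trivial checker. The chosen intervals then have total mass $O(\Pi)$.

Cut the line at their midpoints, and let $\hat v$ be the cell containing $U_v$. Cells have length at most $3/2$, and $U_v$ is within $1/8$ of a cut with probability $O(\Pi)$. Hence every checker and reader identifies the correct cell except with probability $O(\Pi)$.

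For a dependence of $v$ on $P$, draw two copies of the writer's output that are conditionally independent given the cells of $P$. Couple the noises so that the checker's inputs agree with conditional probability at least $1/4$. If the inputs agree and the copies of $\hat v$ differ, the checker errs on one copy. Thus the copies differ with probability $O(\Pi)$, and the dependence holds for the cells with error $O(\Pi)$. The same two-copy construction and (7) give
$$\mathbb E\big(U-\mathbb E[U\mid\hat G_1]\big)^2=O(\Pi).\tag{8}$$

For an independence statement $k$, let $A=x+\sigma_k$. By (1) and convexity, the law of $(\xi_k,A)$ is within Hellinger distance $\sqrt\Pi/2$ of $\gamma$. It is therefore within $\sqrt\Pi$ of $\gamma\otimes\mathrm{law}(A)$. Under that product law, $\xi_k+\sigma_k'(A)$ is within $\sqrt\Pi/2$ of $\gamma$. So the readers' inputs are within $O(\sqrt\Pi)$ of independent. Consequently the cells in statement $k$ satisfy
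$$\mathsf H^2(\text{joint law},\text{ product of marginals})=O(\Pi).\tag{9}$$

**Part 4: negative presentations.** Let $\Pi\le\Pi_0=c\,\varepsilon_0^2$, with $c$ a small absolute constant. Lemma III.3(b) then applies to the cells. Let $E_i$ be the event that $\hat G_i$ differs from its mode, so that $\mathbb P(E_i)\le0.1$. The function predicting $\hat G_1$ from $(\hat G_2,\hat G_3)$ must send the modes to the mode. By (1) and (9),
$$\mathbb P(E_1)\le\mathbb P(E_1\cap E_2)+\mathbb P(E_1\cap E_3)+O(\Pi)\le0.4\,\mathbb P(E_1)+O(\Pi).$$
Thus $\mathbb P(E_1)=O(\Pi)$.

Put $\bar u=\mathbb E[U\mid E_1^c]$ and $\varphi=\min\{2,(U-\bar u)^2/4\}$. By (8), $\mathbb E\varphi=O(\Pi)$. Also $\varphi$ is a function of $x+\sigma_0$, and $I(r;x+\sigma_0)\le\Pi/2$. The variational formula for relative entropy gives
$$\tfrac18\mathbb E[r^2\varphi]\le\tfrac12\Pi+\log\mathbb E(1-\varphi/4)^{-1/2}\le\tfrac12\Pi+\tfrac14\mathbb E\varphi=O(\Pi).$$

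Let $p(r,o)$ be the joint density of $r$ and $o=(x,Y)$. Let $q(r,o)$ be the density obtained by replacing $U$ with $\bar u$. Set $D_j(o)=\int r^j(\sqrt p-\sqrt q)^2dr$. The gain is at most the integral over $o$ of
$$\Big(\int r\,p(r,o)\,dr\Big)^2\Big/p(o).$$
If $q(o)\le4p(o)$, this quantity is at most $10D_2(o)$, by $\int rq\,dr=0$ and Cauchy–Schwarz. Otherwise it is at most
$$\int r^2p\,dr\le2D_2(o)+2q(o)\le2D_2(o)+8D_0(o).$$
By (1) and convexity, the gain is therefore at most $10\,\mathbb E[(1+r^2)\varphi]\le C'\Pi$ for an absolute $C'$.

If $\Pi>\Pi_0$, the gain is at most $1\le\Pi/\Pi_0$. Any integer $L\ge\max\{1,C',1/\Pi_0\}$ thus gives $J\ge1$ for every strategy. ∎

## Appendix B. Deferred Details of §IV

### Proof of Lemma IV.3

**Part 1: the polynomials.** Suppose linear maps $A,B$ on a finite $\mathbb F_2$-space satisfy $\mathcal P$. The maps $P_s(A,B)$ preserve the image of $A+I$. On that image they are invertible and respect $\mathcal R$. For a negative presentation, this forces $q(A,B)=0$.

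For a positive presentation, take $K+1$ copies of the representation space. Let $B$ move block $i$ to block $i+1$ cyclically, and define
$$(A+I)(z_0,\dots,z_K)=\Big(\sum_{s\ge1}\rho(s)z_s,0,\dots,0\Big).$$
Both $A$ and $B$ are invertible, and $P_s$ acts as $\rho(s)$ on block 0. So $\mathcal P$ holds, and there are vectors $n,n'$ with $n^\top q(A,B)n'=1$. Put
$$f_v=y_1^\top v(A,B)x_1,\quad f'=y_1^\top x_2,\quad f''=y_2^\top x_1,\quad o=n^\top q(A,B)x_1.$$
The row maps are $(x_2,x_1+x_2)$, $(Ax_1,x_2)$, $(Bx_1,x_2)$ and $(x_1+n',x_2)$. The column maps are the same, with $y,A^\top,B^\top,n$ in place of $x,A,B,n'$. This proves (a).

For (b), suppose a table passes all tests with error $\varepsilon=\varepsilon_1$. Let $\mathbb G$ be the group of measurable functions $\mathbb R\to\mathbb F_2$ modulo null sets, with norm $|\phi|=\gamma(\phi=1)$. It is complete and separable. Write $F_v(x_1)=f_v(x_1,\cdot)\in\mathbb G$, and let $\mu$ be the law of $F_\emptyset$.

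**Part 2: separation.** Take the coupling $(y,\tilde y)$ of test 5, and let $\mathsf K$ be the conditional law of $y_1$ given $\tilde y_2$. Set $y^1=\tilde y_1$. Using fresh randomness, draw $y^2\sim\mathsf K(\tilde y_2)$ and $y^3\sim\mathsf K(y_2)$. All three have law $\gamma$, and $y^1,y^2$ are independent. Define
$$\delta(\phi)=\mathbb P\big(\phi(y^1)+\phi(y^2)\ne\phi(y^3)\big).$$
Then $\delta$ is subadditive, $\delta(\phi)\le3|\phi|$, and $\mathbb E\delta(F_\emptyset)\le3\varepsilon$. Since $|\phi|\ge2|\phi|(1-|\phi|)-\delta(\phi)$,
$$|\phi|\le\tfrac14\quad\Longrightarrow\quad|\phi|\le2\delta(\phi).\tag{10}$$

**Part 3: invariance.** Let $\tau(\phi)=\mathsf W(\mu+\phi,\mu)$. Under the coupling of test 1, put $X=F_\emptyset(x_1)$ and $Z=f'(x_2,\cdot)$, and define $\tilde X,\tilde Z$ likewise. Then $X$ is independent of $Z$, and $\tilde X$ of $\tilde Z$. Moreover
$$\mathbb E|Z+\tilde X+\tilde Z|\le\varepsilon,\qquad \mathbb E|X+\tilde Z|\le\varepsilon .$$

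By (10), being within distance $1/4$ partitions $\{\delta\le\sqrt\varepsilon\}$ into countably many classes of diameter at most $4\sqrt\varepsilon$. Except with probability $10\sqrt\varepsilon$, $X$ and $\tilde Z$ lie in one class.

Let $\mu'$ be the law of $Z$. For each class $C$, choose $\phi_C\in C$. By Kantorovich duality, choose a 1-Lipschitz $\psi_C:\mathbb G\to[0,1]$ with
$$\mathsf W(\mu+\phi_C,\mu')=\mathbb E\psi_C(\tilde X+\phi_C)-\mathbb E\psi_C(Z).$$
Assign $\psi=0$ to points outside all classes, and average this identity over the class of $\tilde Z$. By independence, the two terms are within $15\sqrt\varepsilon$ and $10\sqrt\varepsilon$, respectively, of $\mathbb E\psi_{C(X)}(Z)$. Adding $4\sqrt\varepsilon$ for the diameters and $6\sqrt\varepsilon$ for the event that $\tilde Z$ has no class gives $\mathbb E\,\mathsf W(\mu+\tilde Z,\mu')\le35\sqrt\varepsilon$. Hence $\mathbb E\tau(X)\le37\sqrt\varepsilon$.

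The function $\|\phi\|=\delta(\phi)+\tau(\phi)$ is subadditive and at most $4|\phi|$. Tests 2 and 3 put the law of each $F_v$ within $N\varepsilon$ of $\mu$. So $\mathbb E\|F_v\|\le41\sqrt\varepsilon$.

For $s\in\{a,b\}$, use the coupling of test 6 or 7 to define $d_s(\phi,\phi')=\mathbb P(\phi(y_1)\ne\phi'(\tilde y_1))$. This function is subadditive in the pair and bounds $\big||\phi|-|\phi'|\big|$. Also $\mathbb E\,d_s(F_v,F_{sv})\le\varepsilon$.

**Part 4: a finite vector space.** Put $\theta=1/(100N)$. Choose a finite set $E\subset\mathbb G$ that is within $\theta$ of $F_\emptyset$ with probability at least $0.99$. Call $x_1$ *good* if this event holds and all $\|F_v\|$ and $d_s(F_v,F_{sv})$ are at most $\theta/2$. Good points have mass at least $0.98$.

If $\tau(\phi)\le2\theta$, an optimal coupling supplies good points $x_1,x_1'$ with
$$|\phi+F_\emptyset(x_1)+F_\emptyset(x_1')|\le4\theta.\tag{11}$$

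Let $\mathbb A=\{\|\phi\|\le\theta\}$. By (10), two elements of $\mathbb A$ within distance $1/4$ are within $4\theta$. This defines an equivalence relation, with quotient $\mathcal H$. By (11), $\mathbb A$ lies within $6\theta$ of $E+E$, so $\mathcal H$ is finite.

Again by (11), the sum of two elements of $\mathbb A$ is within $4\theta$ of a third. Use the class of the third to define addition. Different choices are within $16\theta$, so this is well defined. Any bracketed sum of $k$ classes has a representative within $4(k-1)\theta$ of the actual sum. Hence addition is associative, and $\mathcal H$ is an $\mathbb F_2$-space. It is spanned by the classes $[F_\emptyset(x_1)]$ of good points. For $k\le N$ elements of $\mathbb A$, the same bound gives
$$\textstyle\sum[\phi_i]=0\ \Rightarrow\ |\sum\phi_i|\le4k\theta,\qquad |\sum\phi_i|\le\frac18\ \Rightarrow\ \sum[\phi_i]=0.\tag{12}$$

**Part 5: conclusion.** For $\phi\in\mathbb A$, define $T_s[\phi]=[\phi']$, where $\phi'\in\mathbb A$ satisfies $d_s(\phi,\phi')\le5\theta$. With the points in (11), one such choice is $F_s(x_1)+F_s(x_1')$. If at most three classes sum to zero, their chosen images have a sum of norm at most $27\theta\le1/8$. By (12), $T_s$ is well defined and linear.

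At good points, $[F_v]=v(T_a,T_b)[F_\emptyset]$. Since $p(f)=0$ identically, (12) shows that every $p\in\mathcal P$ vanishes at $(T_a,T_b)$. Part 1 gives $q(T_a,T_b)=0$. By (12) again,
$$\mathbb P(q(f)=1)\le4N\theta+0.02=0.06.$$
Test 8 now gives $\mathbb P(o=1)\le0.12+\varepsilon$, while test 4 gives $\mathbb P(o=1)\ge(1-\varepsilon)/2$. This is a contradiction. ∎

### An auxiliary lemma

Condition on $\zeta$. Write $U_i=\mu_i+A_iT_i+U_i^\perp$, where $U_i^\perp$ collects the Hermite components of degree at least two. Norms $\|\cdot\|$ are now conditional $L^2$ norms, and matrix norms are Frobenius norms.

**Lemma B.1.** *Let $\delta^2=\mathbb E[G\mid\zeta]$. Then $\|U_0^\perp\|^2\le6m\delta^2$. If $\delta\le10^{-3}m^{-2}$, then $A_0$ is within $\ell^1$-distance $1/4$ of a basis vector.*

*Proof.* Given $T_0$, the vector $V_1-U_0$ is a function of $T_1+T_2$. Conditioning its part of degree at least two on $T_1$, or on $T_2$, reduces the norm by a factor of at least two. Cauchy–Schwarz therefore gives
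$$\|U_1^\perp\|^2+\|U_2^\perp\|^2\le2\delta^2.$$
So $U_0^\perp$ is within $(1+\sqrt2)\delta$ of a function of $\mathbf 1T_0+T_1+T_2$. That vector has squared maximal correlation $m/(m+2)$ with $T_0$. The first claim follows.

Let $M_1,M_2$ be the linear coefficients of testers 1 and 2. Comparing degree-one components shows that each of
$$A_0-M_1\mathbf 1,\quad A_1-M_1,\quad A_2-M_1,\quad A_1-M_2,\quad \Lambda A_2-M_2\Lambda$$
has norm at most $\delta$. Hence $|A_1\Lambda-\Lambda A_1|\le4m\delta$, which also bounds the off-diagonal part of $A_1$. Let $d$ be the diagonal of $A_1$. Then $|A_0-d|_1\le6m^2\delta$, and
$$U_i=\mu_i+\mathrm{diag}(d)T_i+K_i,\qquad\|K_i\|\le6m\delta\qquad(i=1,2).$$

Fix $j$ with $d_j\ne1$. The other broadcasts are conditionally independent of $(T_1,T_2)$. So the third term of $G$ gives an estimate of $(1-d_j)T_{2,j}$ from $Y'''$ with $L^2$ error at most $7m\delta$. Rescaling it and subtracting from $Y_j'''$ estimates $d_jT_{1,j}$ with error at most $13m\delta/\min\{1,|1-d_j|\}$.

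If $K_1$ were zero, $d_jT_{1,j}$ would be conditionally Gaussian given $Y'''$, with standard deviation $|d_j|/\sqrt{1+d_j^2}$. Every estimate would miss by half this amount with probability above $0.6$. Restoring $K_1$ changes the law of $(T_1,Y''')$ by at most $3m\delta\le0.1$ in total variation. The actual $L^2$ error is thus at least $\min\{1,|d_j|\}/4$.

It follows that $\min\{1,|d_j|\}\min\{1,|1-d_j|\}\le52m\delta$, so $d_j$ is within $104m\delta$ of $\{0,1\}$. Therefore $A_0$ is within $\ell^1$-distance $110m^2\delta\le0.11$ of a 0–1 vector. Since $|\mathbf 1^\top A_0-1|\le\delta$, that vector is a basis vector. ∎

### Proof of Theorem IV.1

**Part 1: two strategies.** For an index $j$ that may depend on $\zeta$, put $A=\mathbf e_j\mathbf e_j^\top$. Let $U_0=\mathbf e_jT_0$, $U_1=AT_1$ and $U_2=AT_2$. Testers 1 and 2 apply $A$ to their vector observations, and $V_3=(I-A)Y'''$. Then $G=0$.

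For the linear strategy, fix $j=(c,z)$ and set
$$\sigma=\sigma'=0,\qquad R_i=B_i\mathbf e_jT_0,\qquad \hat T=(2z-1)Y''/2,\qquad \hat r=0.$$
Its cost is $1+\frac43(1+2)=5$.

For a positive presentation, take $z=\mathbb 1[r>0]$ and $j=(c(\mathsf Dx,\mathsf Dy),z)$, with $c$ from Lemma IV.3(a). Let $\pi_k^0$ be the identity and $\pi_k^1=\pi_k$, with linear parts $M_k^z$. The broadcasts let relay $k$ compute $\omega_k+\sigma_k$, and reader $k$ compute $\xi_k+\sigma_k'$. Set
$$\sigma_k=\mathsf S\big((M_k^z)^{-1}\mathsf D\xi_k\big),\qquad \sigma_k'=\mathsf S\big(\pi_k^z\mathsf D(\omega_k+\sigma_k)\big).$$

When (3) holds, reader $k$ obtains $\pi_k^z\mathsf D\omega_k$. Evaluating $\alpha_k^0$ there gives the required label $\alpha_k^z$. Readers 9–12 know their labels directly. Each reader outputs $T_0$ times the code of its label, so $\mathbb E\Delta\to0$ as $Q\to\infty$. With $\hat T$ as above and $\hat r=\mathrm{sign}(T_0)Y''/\pi$, the cost tends to $5-2/\pi^2<4.8$.

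**Part 2: extracting a table.** For the lower bounds we may grant all broadcasts. If $Y_4'$ was withheld, we first set $\sigma'_4=0$, which cannot increase the cost.

Let $\Pi=\mathbb E\Delta$, and let $\mathbf e_{j(\zeta)}$ be a basis vector nearest to $A_0$ in $\ell^1$. Let $R_i^1$ be the coefficient of $T_0$ in $R_i$, given that reader's other observations. Those observations and $\zeta$ are jointly independent of $T_0$, so
$$\mathbb E|R_i^1-B_iA_0|^2\le\mathbb E|R_i-B_iU_0|^2.$$

Let $\mathcal F$ be the event that $|R_i^1-B_i\mathbf e_j|\ge1/2$ for some $i$. Put $\Phi=\mathbb 1_{\mathcal F}+|\sigma|^2+|\sigma'|^2$. The columns of each $B_i$ have unit norm, so Lemma B.1 and Markov's inequality give
$$\mathbb E\Phi\le10^6m^4\Pi.\tag{13}$$

Rounding $R_9^1,R_{10}^1,R_{11}^1$ to labels defines a table $c(x,y)$. The sign of $R_{12}^1$ defines a bit $z(r)$. Outside $\mathcal F$ we have $j=(c(x,y),z(r))$, and each $R_k^1$ with $k\le8$ rounds to $\alpha_k^z(c(x,y))$.

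**Part 3: the bit is almost constant.** Let $p$ be the probability of the less likely value of $z(r)$. We claim that
$$p\le\mathbb E\Phi/\eta\tag{14}$$
if the presentation is negative or $\sigma'_4=0$.

Suppose not. Then $\mathbb E[\Phi\mid z]<\eta$ for both values of $z$. Let $P_z$ be the conditional law of $(r,\xi,x,y,Y,Y')$. Let $Q_z$ be the law obtained by replacing $(Y,Y')$ with independent standard normals. The chain rule for relative entropy and Pinsker's inequality give $\mathrm{TV}(P_z,Q_z)\le\sqrt\eta/2$.

Fix a row test $k$; columns are symmetric. Put $O=(Y,Y',\xi_k+\sigma_k')$. Then $R_k^1$ is a function of $(O,y)$, and $\sigma_k'$ is a function of $(r,x+\sigma_k,Y)$.

The same chain rule shows that the conditional law of $(r,\xi,x+\sigma_k,y,Y,Y')$ is within $\sqrt\eta$ of $Q_z$. In this comparison law the relay's input is independent of $\xi_k$, and the mean of $\min\{1,|\sigma_k'|\}$ is at most $2\sqrt\eta$. Hence the law of $O$ is within $3\sqrt\eta$ of $\gamma$ under $P_z$, and within $3.5\sqrt\eta$ under $Q_z$.

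Under $Q_z$, both $x$ and $y$ have law $\gamma$, and $y$ is independent of $(x,O)$. The reader's rounded output equals $\alpha_k^z(c(x,y))$ except with probability $\eta+\sqrt\eta/2$.

Couple the two laws of $O$ maximally. Then draw $x$ and $\tilde x$ independently from their conditional laws under $Q_0$ and $Q_1$, and add an independent $y$. This coupling passes test $k$ with error at most
$$2\eta+\sqrt\eta+7\sqrt\eta\le\varepsilon_1.$$
For a negative presentation, this contradicts Lemma IV.3(b).

If $\sigma_4'=0$, then for $k=4$ the variable $O$ is independent of $x$ under $Q_z$. So $x$ and $\tilde x$ are independent, and $o(x,y)=o(\tilde x,y)$ with probability at least $1/2$. This again contradicts the error bound, which proves (14).

**Part 4: the lower bound.** Given $r$, write $R_{12}=\mu+aT_0+R^\perp$. Put $P=a^2+\|R^\perp\|^2$ and $\chi=\mu^2+(\sqrt P-1)^2$. By (2) and the Gaussian capacity bound,
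$$\mathbb E\big[R_{12}^2+4(T_0-\hat T)^2\mid r\big]\ge\mu^2+P+\frac4{1+P}\ge3+\chi.\tag{15}$$

Fix a sign $\varsigma$. Bound $I(r;Y,Y',Y''\mid T_0)$ by the relative entropy to the Gaussian law with mean $(0,0,\varsigma T_0)$ and identity covariance. By (2), the receiver's gain $1-\mathbb E(r-\hat r)^2$ is at most
$$\mathbb E\big[|\sigma|^2+|\sigma'|^2+(R_{12}-\varsigma T_0)^2\big]=\mathbb E\big[|\sigma|^2+|\sigma'|^2+\chi+2(\sqrt P-\varsigma a)\big].\tag{16}$$

For an affine strategy, $a$ is constant and $R^\perp=0$. Choosing $\varsigma a=|a|$ in (16) and using (15) shows that its cost is at least 5.

In general, choose $\varsigma=2z-1$ for the more likely $z$. Then $\mathbb P(\varsigma a<1/2)\le\mathbb P(\mathcal F)+p$. When $\varsigma a\ge1/2$, the last term of (16) is at most $2\|R^\perp\|^2$. Otherwise it is at most $4\sqrt P\le16+\chi/3$.

Comparing $R^\perp$ with $B_{12}U_0^\perp$ and using Lemma B.1 gives $\mathbb E\|R^\perp\|^2\le12m^2\Pi$. By (13) and (14), the gain is at most
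$$\tfrac43\mathbb E\chi+16(1+1/\eta)\,\mathbb E\Phi+24m^2\Pi\le\tfrac43\mathbb E\chi+L\Pi.$$
Together with (15), this shows that (4) is at least 5. ∎
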